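# A Second-Moment Proof of the Regret Bound for Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning (PSRL) draws one model from the posterior before each episode and acts optimally for that model. Osband, Russo and Van Roy proved that under any prior its expected regret is $O(\tau S\sqrt{AT\log(SAT)})$, for $S$ states, $A$ actions, episodes of length $\tau$ and $T$ time steps. We give a short, self-contained proof whose only statistical estimate is the variance of a sample mean. It uses no confidence sets, tail inequalities or union bounds. The idea is to insert into the analysis a bonus that grows linearly with the time since an estimate was last updated. The proof yields a smaller logarithmic factor and also allows unbounded rewards of bounded variance.

## 1 Introduction

An agent in an unknown Markov decision process (MDP) has to earn reward while it learns how the process works. One strategy, due to Thompson [1] for bandits and to Strens [2] for MDPs, is to draw a model from the posterior and behave as if it were true. Osband, Russo and Van Roy [3] named the episodic version PSRL and bounded its expected regret under every prior. This paper gives a simpler proof of their theorem.

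The simplest complete proof we know is the original one. It traps the true and sampled MDPs in a confidence set, pays separately for the event that the set fails, and sums the widths of the set along the trajectory. Coverage of the set is imported from Lemma 17 of [4], which combines Hoeffding's inequality, an $L^1$ deviation inequality [5], and a union bound over states, actions and sample sizes.

Later work has mostly sought better rates. Osband and Van Roy [6] recast the argument as a reduction to the analysis of an optimistic algorithm, and give a sharper bound for independent Dirichlet priors. Goo and Hong [7] obtain $\tilde O(\tau\sqrt{SAT}+\tau^2S^2A)$ for arbitrary priors, using empirical Bernstein confidence sets and a recursion for value variances. Information-theoretic arguments avoid confidence sets for bandits [8], but the extensions to MDPs in [9, 10] restrict the prior.

The confidence-set proof needs tail bounds because its widths depend essentially on visit counts. While a state-action pair is neglected, its estimate stays fixed and its width barely moves. One unlucky estimate can then be charged in every remaining episode, so it must be made very improbable. We use instead a bonus $\eta\ell$, where $\ell$ is the *age* of the estimate in episodes. This bonus eventually overtakes any error $u$, and the total charged until then is

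$$
\sum_{\ell\ge1}[u-\eta\ell]_+\;\le\;\int_0^\infty [u-\eta z]_+\,dz\;\le\;\frac{u^2}{2\eta}
\qquad(u\in\mathbb R,\ \eta>0). \tag{1}
$$

A second moment is therefore enough. The bonuses are also easy to sum, since the lifetimes of the successive estimates of a pair add up to the number of episodes.

Several ingredients come from earlier work:

- The regret identity of Section 4 and the treatment of the first few visits to each pair follow [3]. Both are proved again here.
- Russo and Van Roy [11] observed that any bonus determined by the history can be inserted into the analysis. Bubeck and Liu [12] bound the expected shortfall of such a bonus at the optimal arm.
- Measuring a model's error along its own optimal value function is central to [13]. Goo and Hong [7] do this for PSRL after inserting an empirical model, and our split (6) is a coarser form of theirs.
- Bonuses that grow with elapsed time appear as an exploration heuristic in Sutton's Dyna-Q+ [14]. Waiting times between plays of the best arm are used in [15], and estimates refreshed in batches in [16].

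What we believe is new is the use of an age bonus, through (1), in place of concentration inequalities.

## 2 Problem formulation

Fix a set of $S$ states, a set of $A$ actions, a horizon $\tau$ and an initial distribution $\rho$. An MDP $M$ assigns to each state-action *pair* $x=(s,a)$ a joint law for a reward $r$ and a next state $s'$. We assume that every reward has mean in $[0,1]$ and variance at most $1$. This includes the setting of [3], where rewards lie in $[0,1]$.

A policy $\mu$ takes action $\mu(s,i)$ in state $s$ at step $i\in\{1,\dots,\tau\}$. Its expected reward in $M$ over steps $i,\dots,\tau$, starting from $s$, is $V^M_{\mu,i}(s)$. Let $\mu^M$ be a measurably chosen optimal policy for $M$, and write $V^M_i=V^M_{\mu^M,i}$, with $V^M_{\tau+1}=0$.

The true MDP $M^*$ is random. Episode $k$ starts from a fresh draw $s_{k1}\sim\rho$, and the agent follows a policy $\mu_k$. At step $i$ it visits the pair $x_{ki}=(s_{ki},\mu_k(s_{ki},i))$ and observes $r_{ki}$ and $s_{k,i+1}$. Let $H_k$ record all states, actions and rewards before episode $k$. Regret is defined by

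$$
\mathrm{Regret}(T)=\sum_{k=1}^{\lceil T/\tau\rceil}\Delta_k,
\qquad
\Delta_k=\sum_s\rho(s)\big(V^{M^*}_1(s)-V^{M^*}_{\mu_k,1}(s)\big)\le\tau .
$$

## 3 Posterior sampling for reinforcement learning

> **Algorithm (PSRL).** The input is a prior $f$ on MDPs. In each episode $k=1,2,\dots$, draw $M_k\sim f(\cdot\mid H_k)$ with fresh randomness and follow $\mu_k=\mu^{M_k}$.

The estimates and bonuses below belong to the analysis only. The algorithm does not compute them.

### 3.1 Main results

**Theorem 1.** *Let $f$ be any prior and let $M^*\sim f$. For every integer $m\ge1$ and $T=m\tau$, PSRL satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\le 6\,\tau S\sqrt{AT(1+\log m)} .
$$

The main theorem of [3] follows.

**Corollary 1.** *Under the same hypothesis, $\mathbb E[\mathrm{Regret}(T)]=O\big(\tau S\sqrt{AT\log(SAT)}\big)$ for all integers $T\ge1$, with an absolute constant.*

*Proof.* If $A=1$ the regret is zero, so let $A\ge2$. If $T<\tau$ the regret is at most $\tau$. Otherwise, rounding $T$ up to a multiple of $\tau$ preserves the regret and at most doubles $T$, and $1+\log\lceil T/\tau\rceil\le3\log(SAT)$. ∎

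For the rest of the paper, $T=m\tau$ and $L=1+\log m$, so that $\sum_{b=1}^m1/b\le L$.

## 4 Exchanging the true and sampled MDP

The prior enters the proof only through the following fact.

**Lemma 1 (Exchange).** *For every nonnegative measurable $g$, $\ \mathbb E\,g(M_k,H_k)=\mathbb E\,g(M^*,H_k)$.*

*Proof.* Given $H_k$, both $M_k$ and $M^*$ have law $f(\cdot\mid H_k)$. ∎

To treat rewards and transitions together, encode an outcome $(r,s')$ as the vector $y=(r,e_{s'})\in\mathbb R^{1+S}$, where $e_{s'}$ is a standard basis vector. Let $\theta^M(x)$ be the mean of $y$ at pair $x$ under $M$, and put $v^M_i=(1,V^M_{i+1})$. Then $y\cdot v_i^M=r+V^M_{i+1}(s')$, and the Bellman equation reads

$$
V^M_i(s)=\theta^M\big(s,\mu^M(s,i)\big)\cdot v^M_i . \tag{2}
$$

Since $0\le V^M_{i+1}\le\tau-1$, any two MDPs $M,M'$ satisfy

$$
0\le\theta^{M'}(x)\cdot v^M_i\le\tau,
\qquad
\|v^M_i\|^2\le1+S(\tau-1)^2\le S\tau^2 . \tag{3}
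$$

All norms are Euclidean. Superscripts $k$ and $*$ stand for $M_k$ and $M^*$.

**Lemma 2 (Regret identity).**

$$
\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{k=1}^m\sum_{i=1}^\tau(\theta^k-\theta^*)(x_{ki})\cdot v^k_i .
$$

*Proof.* Lemma 1, applied to $\sum_s\rho(s)V_1^M(s)$, gives $\mathbb E\Delta_k=\mathbb E\big[V^k_1(s_{k1})-\sum_i r_{ki}\big]$. Let $y_{ki}$ be the outcome observed at step $(k,i)$. By telescoping and (2),

$$
V^k_1(s_{k1})-\sum_i r_{ki}
=\sum_i\big(V^k_i(s_{ki})-r_{ki}-V^k_{i+1}(s_{k,i+1})\big)
=\sum_i\big(\theta^k(x_{ki})-y_{ki}\big)\cdot v^k_i .
$$

Given $M^*$, $M_k$ and $x_{ki}$, the mean of $y_{ki}$ is $\theta^*(x_{ki})$. Take expectations and sum over $k$. ∎

## 5 Analysis

We generate the outcomes in advance, in the usual way [17, §4.6]. Given $M^*$, each pair $x$ has its own independent list of i.i.d. outcomes, and the $n$th visit to $x$ reveals the $n$th entry. Every visit reads a fresh entry, so the law of the interaction is unchanged.

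For $b\ge1$, let $\bar y_b(x)$ be the average of the first $b\tau$ entries, and let $\varepsilon_b(x)=\theta^*(x)-\bar y_b(x)$. Given $M^*$, the variances of the coordinates of one outcome $y$ sum to at most $2$. The scalar $y\cdot v^*_i=r+V^*_{i+1}(s')$ has standard deviation at most $1+(\tau-1)=\tau$. Averaging divides variances by $b\tau$, so

$$
\mathbb E\big[\|\varepsilon_b(x)\|^2\,\big|\,M^*\big]\le\frac{2}{b\tau},
\qquad
\mathbb E\big[(\varepsilon_b(x)\cdot v^*_i)^2\,\big|\,M^*\big]\le\frac{\tau}{b}. \tag{4}
$$

### 5.1 Introducing levels and ages

We refresh the estimate of a pair once per $\tau$ visits. Let $N_k(x)$ be the number of visits to $x$ before episode $k$. Define the *level*, the *age* and, at positive levels, the *estimate* of $x$ by

$$
b_k(x)=\lfloor N_k(x)/\tau\rfloor,
\qquad
\ell_k(x)=\#\{j\le k: b_j(x)=b_k(x)\},
\qquad
\hat\theta^k(x)=\bar y_{b_k(x)}(x).
$$

All three are functions of $H_k$, and $b_k(x)<m$ for $k\le m$.

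For fixed $x$, the sets $K_b(x)=\{k\le m:b_k(x)=b\}$ partition the episodes into intervals. Along $K_b(x)$ the age runs through $1,2,\dots,|K_b(x)|$. The first episode of $K_b(x)$ starts with at least $b\tau$ past visits to $x$. The last starts with fewer than $(b+1)\tau$ and adds at most $\tau$. Hence

$$
x\text{ is visited at most }2\tau\text{ times during the episodes in }K_b(x). \tag{5}
$$

In particular, at most $2\tau SA$ steps visit a pair at level $0$. By (3), each contributes at most $\tau$ to the sum in Lemma 2. Writing $\sum'$ for the sum over the remaining steps $(k,i)$, we get

$$
\mathbb E[\mathrm{Regret}(T)]\le2\tau^2SA
+\mathbb E\underbrace{\sum\nolimits'(\theta^k-\hat\theta^k)(x_{ki})\cdot v^k_i}_{\mathrm I}
+\mathbb E\underbrace{\sum\nolimits'(\hat\theta^k-\theta^*)(x_{ki})\cdot v^k_i}_{\mathrm{II}} . \tag{6}
$$

### 5.2 Comparing the sampled MDP with the estimate

Fix $\eta>0$. The amount by which an MDP $M$ exceeds the estimate plus the age bonus, at its own optimal actions, is

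$$
G_k(M)=\sum_{s,i}\Big[(\theta^M-\hat\theta^k)(x)\cdot v^M_i-\eta\,\ell_k(x)\Big]_+,
\qquad x=(s,\mu^M(s,i)),
$$

where terms with $b_k(x)=0$ are omitted. Step $(k,i)$ of $\mathrm I$ corresponds to the term $(s_{ki},i)$ of $G_k(M_k)$, so

$$
\mathrm I\le\eta\sum_{k,i}\ell_k(x_{ki})+\sum_kG_k(M_k). \tag{7}
$$

The first sum is bounded on every trajectory. By (5),

$$
\sum_{k,i}\ell_k(x_{ki})\le\sum_x\sum_{b\ge0}2\tau\,|K_b(x)|=2SAT .
$$

For the second sum, $G_k(M)$ is a function of $(M,H_k)$, so Lemma 1 gives $\mathbb E\,G_k(M_k)=\mathbb E\,G_k(M^*)$. Now fix $(s,i)$. The pair $x=(s,\mu^{M^*}(s,i))$ is determined by $M^*$ and is the same in every episode. Grouping episodes by level and applying (1), the contribution of $(s,i)$ to $\sum_kG_k(M^*)$ is

$$
\sum_{b=1}^m\ \sum_{\ell=1}^{|K_b(x)|}\big[\varepsilon_b(x)\cdot v^*_i-\eta\ell\big]_+
\;\le\;\frac1{2\eta}\sum_{b=1}^m\big(\varepsilon_b(x)\cdot v^*_i\big)^2 .
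$$

By (4), the right side has expectation at most $\tau L/(2\eta)$. There are $S\tau$ choices of $(s,i)$, so (7) with $\eta=\frac\tau2\sqrt{L/(AT)}$ yields

$$
\mathbb E[\mathrm I]\le2\eta SAT+\frac{\tau^2SL}{2\eta}=2\tau S\sqrt{ATL}. \tag{8}
$$

### 5.3 Comparing the estimate with the true MDP

By (5), each error $\varepsilon_b(x)$ occurs at most $2\tau$ times in $\mathrm{II}$. Thus (4) gives

$$
\mathbb E\sum\nolimits'\big\|(\hat\theta^k-\theta^*)(x_{ki})\big\|^2
\le2\tau\sum_x\sum_{b=1}^m\mathbb E\|\varepsilon_b(x)\|^2\le4SAL .
$$

By (3), $\sum'\|v^k_i\|^2\le TS\tau^2$. The Cauchy–Schwarz inequality now gives

$$
\mathbb E[\mathrm{II}]\le\sqrt{4SAL\cdot TS\tau^2}=2\tau S\sqrt{ATL}. \tag{9}
$$

*Proof of Theorem 1.* Combine (6), (8) and (9) with $\mathrm{Regret}(T)\le T$. A minimum of two positive numbers is at most their geometric mean, so

$$
\begin{aligned}
\mathbb E[\mathrm{Regret}(T)]
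&\le\min\{T,\,2\tau^2SA\}+4\tau S\sqrt{ATL}\\
&\le\tau\sqrt{2SAT}+4\tau S\sqrt{ATL}
\;\le\;6\tau S\sqrt{ATL}. \qquad\blacksquare
\end{aligned}
$$

## 6 Conclusion

The regret bound of [3] follows from the exchange lemma, a telescoping sum, the variance of a sample mean and elementary counting. Inequality (1) does the work previously done by two tail inequalities, a union bound and a failure event. The same argument replaces $\log(SAT)$ by $1+\log(T/\tau)$ and needs only two moments of the rewards. It does not recover the sharper leading term of [7], and we do not know whether second moments suffice for that.

## Appendix A: Accommodating other conventions

The formulation in [3] admits two other readings. Each changes only the constant in Theorem 1.

**The state after the last step is not observed.** Treat a pair visited at step $\tau$ as a separate pair, with its own list, level and age, and encode its outcomes as $(r,0)$. Since $v^M_\tau=(1,0)$, equation (2) and Lemma 2 are unaffected, and the estimates are again functions of $H_k$. There are now at most $2SA$ pairs, so Section 5 gives the bound with $2A$ in place of $A$.

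**The initial distribution is part of the unknown MDP.** Add a fixed start state from which every action earns zero reward and moves according to that distribution. PSRL and its regret are unchanged. Theorem 1 then applies with $S+1\le2S$ states, horizon $\tau+1\le2\tau$, and $m(\tau+1)\le2T$ steps.
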